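\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\enc}{\mathfrak{M}}
\newcommand{\size}{\mathit{size}}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\body}[1]{\langle #1\rangle}

\title{Minimal Macro-Based Rewritings by Counting Edges:\\ A Short Proof (and the Unary Case)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the problem of finding a smallest encoding of a finite set of terms by nested, acyclic macros without parameters. Kindermann, George, Parsia, and Sattler showed that, if no subterm has exactly one argument, it is optimal to name every non-constant subterm that is repeated and not dominated by a larger one, and that this encoding can be built in polynomial time. We give a short, self-contained proof of their theorem. It counts the edges of an arbitrary encoding, one subterm at a time, and yields a formula for the minimal size. The same count gives a polynomial-time algorithm when unary symbols are allowed, a case they left open.
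\end{abstract}

\section{Introduction}

Authors of programs, specifications, and ontologies often have to choose between writing an expression out again and giving it a name. A name shortens each use, but its definition takes up space. These choices also interact: naming an expression makes its parts less frequent and the expressions around it shorter.

Take the propositional formula $\varphi=(x\land y)\lor z$ and the language $\LL=\{\varphi,\ \varphi\land v,\ \varphi\lor w\}$, which has 19 symbols when written out. With the macro $m\mapsto (x\land y)\lor z$ it becomes $\{m,\ m\land v,\ m\lor w\}$, for a total of 13 symbols including the definition. The subformula $x\land y$ also occurs three times in $\LL$, yet a second macro for it would be wasted. It is \emph{dominated} by $\varphi$, a larger term that occurs equally often.

The main theorem of \citet[Theorem~5.3]{KGPS} says that this is all one needs to know, provided that no subterm has exactly one argument. Naming the repeated, non-dominated, non-constant subterms then gives a smallest encoding. Their proof first develops a dependency relation between macros and two lemmas on the order of instantiation. It then solves two auxiliary minimisation problems, and ends with four lemmas about the effect of adding a macro to a minimised encoding.

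In this paper, we replace these steps by one count. Up to one root for each term of the language, the size of an encoding is its number of edges plus two for each macro. A subterm with $d$ arguments must be written out somewhere, which takes $d$ edges. If it is needed in two places, then it is either named, at a further cost of $2$, or written out again, at a further cost of $d$. For $d\geq 2$, naming is never worse. Different subterms are charged for different edges and macros, so these bounds can be added, and the interaction between macros never has to be analysed.

The complete proof consists of Section~\ref{sec:properties} and Theorem~\ref{thm:main}. The remaining results are additions that it does not use. Theorem~\ref{thm:unary} treats $d=1$ and so solves the minimisation problem for all finite languages. Appendix~\ref{app} recovers the two auxiliary theorems of \citet{KGPS}.

\section{Preliminaries}

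We recall the setting of \citet{KGPS}, whose alphabets may contain ranked, unranked, and mixed symbols.

\begin{definition}[Terms, Languages]
A \emph{term} over an alphabet $\Sigma$ is a finite rooted tree with nodes labelled by symbols of $\Sigma$. The symbol at a node determines how many children the node may have and which of their positions are ordered. An edge to an ordered position is labelled with the number of that position, and all other edges are labelled $*$. Terms are \emph{equal} if they are isomorphic as labelled trees. A \emph{language} is a set of terms.

A term with one node is a \emph{constant}. Any other term $t=f(t_1,\dots,t_n)$ is \emph{compound}, with \emph{arguments} $t_1,\dots,t_n$ and \emph{degree} $\deg(t)=n$. A \emph{subterm} of a term or language is the whole tree below one of its nodes, that node included.
\end{definition}

All languages in this paper are finite. The kind of a symbol will play no role in the proofs.

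\begin{definition}[Occurrences, Dominance, Unary-Free Languages]
For a language $\LL$, let $\occ(t)$ be the number of nodes in the terms of $\LL$ at which the subterm is $t$. A subterm $t'$ of $\LL$ \emph{dominates} $t$ if $t$ is a proper subterm of $t'$ and $\occ(t)=\occ(t')$. The language is \emph{unary-free} if none of its subterms has degree $1$.
\end{definition}

In running times, operations on single symbols and on integers of logarithmic length take unit time.

\section{Macros and Encodings}

\subsection{Macros for Finite Languages}

\begin{definition}[Macro Definitions, Encodings]
Let $M$ be a finite set of new constants, called \emph{macros}. A \emph{set of macro definitions} $\MM$ assigns to each $m\in M$ a compound term $\MM(m)$ over $\Sigma\cup M$, its \emph{body}, such that the relation ``occurs in the body of'' is acyclic. The \emph{expansion} of a term is the result of replacing macros by their bodies until none is left. A macro with expansion $t$ is a \emph{macro for} $t$.

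An \emph{encoding} of a language $\LL$ over $\Sigma$ is a pair $\enc=(\LL_M,\MM)$, where $\LL_M$ is a language over $\Sigma\cup M$ whose set of expansions is $\LL$.
\end{definition}

Once we have chosen which terms to name, we can use the names as high up as possible.

\begin{definition}[Canonical Encodings]\label{def:canonical}
Let $R$ be a finite set of compound terms over $\Sigma$, and take a macro $m_t$ for each $t\in R$. For terms over $\Sigma$, define recursively
\[
[t]=\begin{cases} t & \text{if $t$ is a constant,}\\ m_t & \text{if } t\in R,\\ \body{t} & \text{otherwise,}\end{cases}
\qquad\qquad
\body{f(t_1,\dots,t_n)}=f([t_1],\dots,[t_n]).
\]
The \emph{canonical encoding} of $\LL$ for $R$ is
$\enc_R=\bigl(\{[t]\mid t\in\LL\},\ \{m_t\mapsto\body{t}\mid t\in R\}\bigr)$.
\end{definition}

This is indeed an encoding. The body of $m_t$ mentions $m_s$ only for proper subterms $s$ of $t$, and by induction both $[t]$ and $\body{t}$ expand to $t$.

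\subsection{Computational Problems}

\begin{definition}[Size]
The \emph{size} of a term is its number of nodes, and the size of a language is the sum of the sizes of its terms. For an encoding $\enc=(\LL_M,\MM)$,
\[
\size(\enc)=\size(\LL_M)+\sum_{m\in M}\bigl(1+\size(\MM(m))\bigr).
\]
\end{definition}

Two sets of macro definitions are \emph{equivalent} if some bijection between their macros preserves expansions. We number the three problems as \citet{KGPS} do.

\begin{problem}\label{p1}
Given $\LL$ and $\MM$, find a smallest encoding of $\LL$ whose definitions are $\MM$.
\end{problem}

\begin{problem}\label{p2}
Given $\LL$ and $\MM$, find a smallest encoding of $\LL$ whose definitions are equivalent to $\MM$.
\end{problem}

\begin{problem}\label{p3}
Given $\LL$, find a smallest encoding of $\LL$.
\end{problem}

\section{Properties of Subterms and Encodings}\label{sec:properties}

Fix a language $\LL$. Let $N=\size(\LL)$, and let $V$ be the set of its distinct compound subterms. The following graph is the familiar minimal DAG of $\LL$ with a source added.

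\begin{definition}[Subterm Graph, Shared Terms]
The \emph{subterm graph} has as vertices the distinct subterms of $\LL$ and a \emph{source} $\top$. It has an arc $\top\to t$ for each $t\in\LL$, and $n$ arcs $p\to t_1,\dots,p\to t_n$ for each $p=f(t_1,\dots,t_n)\in V$. Its number of arcs is thus
\[
A=|\LL|+\sum_{t\in V}\deg(t).
\]
A term $t\in V$ is \emph{shared} if at least two arcs enter it. We write $S$ for the set of shared terms.
\end{definition}

Parallel arcs count separately, also in sums of the form $\sum_{p\to t}$. Our first lemma only translates the criterion of \citet{KGPS} into this notation.

\begin{lemma}[Sharing is Non-Dominated Repetition]\label{lem:shared}
A term $t\in V$ is shared iff $\occ(t)\geq 2$ and no subterm of $\LL$ dominates $t$.
\end{lemma}

\begin{proof}
Put $\occ(\top)=1$. Grouping the occurrences of a subterm by their parents gives $\occ(t)=\sum_{p\to t}\occ(p)$. In particular, $\occ$ never decreases along an arc.

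If $p\to t$ is the only arc into $t$, then either $p=\top$ and $\occ(t)=1$, or $p$ dominates $t$. If $t$ is shared, then $\occ(t)\geq2$, and $\occ$ increases strictly along every arc into $t$. Any subterm $t'$ that properly contains $t$ has a path to $t$, so $\occ(t')<\occ(t)$.
\end{proof}

We now distribute the size of an encoding over the terms in $V$.

\begin{definition}[Copies, Cost]
The \emph{trees} of an encoding $(\LL_M,\MM)$ are the terms of $\LL_M$ and the bodies of $\MM$, taken as disjoint trees. The \emph{value} of a node is the expansion of the subterm at that node. A \emph{copy} of $t\in V$ is a non-leaf node with value $t$. Let $c(t)$ be the number of copies of $t$, let $\mu(t)$ be the number of macros for $t$, and put
\[
\cost(t)=c(t)\deg(t)+2\mu(t),\qquad c(\top)=1.
\]
\end{definition}

A node with value $t\in V$ is either a copy of $t$ or a leaf labelled with a macro for $t$. A copy of $t$ has $\deg(t)$ children, and their values are the arguments of $t$.

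\begin{lemma}[Counting Edges and Copies]\label{lem:count}
Every encoding $\enc=(\LL_M,\MM)$ of $\LL$ satisfies the following.
\begin{enumerate}
\item[(a)] $\size(\enc)\geq|\LL_M|+\sum_{t\in V}\cost(t)\geq|\LL|+\sum_{t\in V}\cost(t)$.
\item[(b)] Each $t\in V$ has $c(t)\geq1$. If $\mu(t)=0$, then $c(t)\geq\sum_{p\to t}c(p)$.
\item[(c)] If $\enc=\enc_R$ with $R\subseteq V$, then equality holds throughout (a). Moreover, $c(t)=1$ for $t\in R$, and $c(t)=\sum_{p\to t}c(p)$ for $t\in V\setminus R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A tree has one more node than it has edges. So, if the trees of $\enc$ have $e$ edges in total,
\[
\size(\enc)=|\LL_M|+e+2|M|.
\]
Counting edges at their upper ends gives $e\geq\sum_{t\in V}c(t)\deg(t)$. Also $|M|\geq\sum_{t\in V}\mu(t)$ and $|\LL_M|\geq|\LL|$.

(b) If there is a macro for $t$, the root of its body is a copy of $t$. Otherwise every node with value $t$ is a copy. An arc $\top\to t$ provides such a node as a root in $\LL_M$, and every other arc $p\to t$ provides one as a child of each copy of $p$. These nodes are distinct, so $c(t)\geq\sum_{p\to t}c(p)$. Since some arc enters $t$, induction from the source gives $c(t)\geq1$.

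(c) In $\enc_R$, all macros and all non-leaf nodes expand to terms in $V$, and $\LL_M$ has exactly one term for each term of $\LL$. Hence nothing is lost in (a). By Definition~\ref{def:canonical}, the only copy of $t\in R$ is the root of the body of $m_t$. A term $t\in V\setminus R$ is not the value of the root of any body, so the nodes listed in (b) are all of its copies.
\end{proof}

The subterm graph is computed by the standard bottom-up numbering of trees \citep{AHU}.

\begin{lemma}[Computing the Subterm Graph]\label{lem:graph}
The subterm graph can be built in time $O(N\log N)$.
\end{lemma}

\begin{proof}
Visit the nodes of $\LL$ bottom-up. The \emph{key} of a node is its symbol together with the sorted list of the pairs (edge label, number of the child). Look the key up in a balanced search tree and give the node the number stored there, or a new number if the key is new. By induction, two nodes get the same number iff their subterms are equal. So the distinct keys list the arcs leaving the subterms, and the numbers of the roots give the arcs leaving $\top$. A node with $d$ children takes time $O((d+1)\log N)$.
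\end{proof}

\section{Algorithms for Encodings}

We compare $\cost(t)$ with the \emph{budget} $b(t)$, defined as $\deg(t)+2$ for $t\in S$ and as $\deg(t)$ for $t\in V\setminus S$. Note that
\begin{equation}\label{eq:budget}
|\LL|+\sum_{t\in V}b(t)=A+2|S|.
\end{equation}

\subsection{Solving Problem~\ref{p3} for Unary-Free Languages}

The following is Theorem~5.3 of \citet{KGPS}, with the size and the running time made explicit.

\begin{theorem}\label{thm:main}
Let $\LL$ be a finite unary-free language of size $N$, and let
\[
\MM=\{m_t\mapsto t\mid t\in V,\ \occ(t)\geq2,\ \text{no subterm of $\LL$ dominates $t$}\}.
\]
Up to renaming macros, $\enc_S$ is the only solution of Problem~\ref{p2} for $\LL$ and $\MM$. It is smallest among all encodings of $\LL$, has size $A+2|S|$, and can be constructed in time $O(N\log N)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take any encoding and any $t\in V$. By Lemma~\ref{lem:count}(b), $c(t)\geq1$, so $\cost(t)\geq\deg(t)$. If $t$ is shared, the same lemma gives $\mu(t)\geq1$ or $c(t)\geq2$, and therefore
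\[
\cost(t)\geq\deg(t)+\min\{2,\deg(t)\}=\deg(t)+2.
\]
Thus $\cost(t)\geq b(t)$ for all $t\in V$. By Lemma~\ref{lem:count}(a) and \eqref{eq:budget}, the encoding has size at least $A+2|S|$.

\emph{Attainment.} In $\enc_S$, Lemma~\ref{lem:count}(c) gives $c(t)=1$ if $t$ is shared, and otherwise $c(t)=c(p)$ for the only arc $p\to t$. By induction from the source, $c(t)=1$ for all $t\in V$. So $\cost(t)=b(t)$ and $\size(\enc_S)=A+2|S|$. By Lemma~\ref{lem:shared}, the definitions of $\enc_S$ are equivalent to $\MM$. Hence $\enc_S$ solves both Problem~\ref{p3} and Problem~\ref{p2}.

\emph{Uniqueness.} Any solution of Problem~\ref{p2} has size $A+2|S|$ and, after renaming, exactly the macros $m_t$ for $t\in S$. The lower bound is then tight, which forces $|\LL_M|=|\LL|$ and $c(t)=1$ for all $t\in V$. So every node with value $t\in S$, except the root of the body of $m_t$, is a leaf $m_t$, and there are no other macro leaves. Read from the roots downwards, this is the recursion that defines $\enc_S$.

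\emph{Running time.} Build the subterm graph by Lemma~\ref{lem:graph}, read off $S$, and run the recursion of Definition~\ref{def:canonical}. The recursion takes time linear in $\size(\enc_S)$, which is at most $N$ because $(\LL,\emptyset)$ is an encoding.
\end{proof}

Our statement spells out three conventions of the original. Constants receive no macros, since bodies must be compound. Dominance is strict, since otherwise every term would dominate itself. Finally, the absence of unary symbols means that every compound subterm has at least two arguments, which is how the assumption is used in Lemma~A.2 of \citet{KGPS}. In particular, an unranked symbol $u$ applied to a single argument must count as unary: the language $\{f(u(a),u(a))\}$ has size $5$, and naming $u(a)$ raises this to $6$. The polynomial-time claim does not depend on this last convention, as we show next.

\subsection{Solving Problem~\ref{p3} for All Finite Languages}

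The proof above used $\deg(t)\geq2$ in one place. For a term of degree $1$, a second copy is cheaper than a macro by one symbol. However, that copy also creates one more use of the term's argument. We therefore single out the terms whose argument can absorb this use for free.

\begin{definition}[Optional Terms]
A term $t\in V$ is \emph{optional} if $\deg(t)=1$, exactly two arcs enter $t$, and the argument of $t$ is a constant or is shared. A set of optional terms is \emph{independent} if none of its members is the argument of another. Let $\alpha$ be the largest cardinality of an independent set.
\end{definition}

\begin{theorem}\label{thm:unary}
Let $\LL$ be any finite language of size $N$, and let $I$ be an independent set with $|I|=\alpha$. Then $\enc_{S\setminus I}$ is a smallest encoding of $\LL$, and its size is $A+2|S|-\alpha$. Such an encoding can be constructed in time $O(N\log N)$.
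\end{theorem}

\begin{proof}
\emph{Lower bound.} Take any encoding, and call $t\in V$ \emph{cheap} if $\cost(t)<b(t)$. By Lemma~\ref{lem:count}(b), a cheap term $t$ is shared, has no macro, and has $c(t)\geq2$. So $c(t)\deg(t)<\deg(t)+2$ forces
\[
\deg(t)=1,\qquad c(t)=2,\qquad \cost(t)=b(t)-1.
\]
As $2\geq\sum_{p\to t}c(p)$, exactly two arcs $p\to t$ enter $t$, and both have $c(p)=1$. In particular, $t$ is not the argument of a cheap term. The cheap optional terms thus form an independent set, and there are at most $\alpha$ of them.

If $t$ is cheap but not optional, then its argument $s$ is compound and $t\to s$ is the only arc into $s$. Either $\mu(s)\geq1$ or $c(s)\geq c(t)=2$. In both cases $\cost(s)\geq b(s)+1$, which cancels the saving at $t$. Different such terms $t$ have different arguments $s$. Hence $\sum_{t\in V}\cost(t)\geq\sum_{t\in V}b(t)-\alpha$, and by Lemma~\ref{lem:count}(a) and \eqref{eq:budget} the size is at least $A+2|S|-\alpha$.

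\emph{Attainment.} Let $R=S\setminus I$. The argument of a member of $I$ is a constant or lies in $R$, so no arc leads from $I$ to $V\setminus R$. By Lemma~\ref{lem:count}(c) and induction from the source, $\enc_R$ has $c(t)=2$ for $t\in I$ and $c(t)=1$ for all other $t\in V$. So $\cost(t)=b(t)-1$ on $I$ and $\cost(t)=b(t)$ elsewhere, and the size is $A+2|S|-\alpha$.

\emph{Running time.} In addition to the steps of Theorem~\ref{thm:main}, we only need to find $I$. Scan the optional terms in order of decreasing size, and select each one unless it is the argument of a term already selected. The selected set $I$ is independent. The $|I|$ pairs formed by a selected term and its argument cover all optional terms, and an independent set contains at most one term from each pair. Hence $|I|=\alpha$.
\end{proof}

\begin{example}
Let $s=u(a)$ and $\LL=\{f(g(s),g(s),h(s),h(s))\}$. Up to the names of symbols, this is the first language in Example~2 of \citet{KGPS}. Here $A=8$ and $S=\{g(s),h(s),s\}$. All three shared terms are optional, and the largest independent set is $\{g(s),h(s)\}$. The minimal size is therefore $8+6-2=12$, and it is attained by naming $s$ alone.
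\end{example}

\section{Related Work}

The framework, the three problems, and the criterion in Theorem~\ref{thm:main} are due to \citet{KGPS}. Their proof is the only earlier one we know of, and we know of no earlier solution of the unary case. They measure the gain from a new macro as $(k-1)(\ell-1)-2$, where $k$ and $\ell$ are the frequency and the size of the term in the current encoding. Both numbers depend on the other macros, and their Lemmas~A.1--A.4 serve to control this dependence. The inequality $\deg(t)\geq2$ plays the role of their $\ell\geq3$, but $\deg(t)$ is the same in every encoding.

Sharing equal subterms in a minimal DAG is classical, cf.~\citet{DST}. Counting edges is also standard in tree compression. \citet{BLMN} measure DAGs in this way, read them as tree grammars without parameters, and observe that a nonterminal used once saves no edges. Such nonterminals are removed by Sequitur \citep{NW} and by the pruning step of TreeRePair \citep{LMM}. Thus $\enc_S$ is a familiar object, namely the minimal DAG with its unshared vertices inlined. What we add is the term-by-term lower bound when each definition has a price, and its refinement for degree $1$. The selection of $I$ in Theorem~\ref{thm:unary} is the folklore greedy algorithm for independent sets in forests.

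Other notions of rewriting lead to different problems. \citet{VSU} compress sets of terms by a heuristic search for new definitions, which may have parameters. \citet{NK} minimise $\mathcal{EL}$ concepts up to logical equivalence. Our results cover neither setting.

\section{Conclusions and Outlook}

For nested, acyclic macros without parameters, the minimal size of an encoding can be read off the subterm graph. It is $A+2|S|$ for finite unary-free languages and $A+2|S|-\alpha$ for all finite languages. In particular, an OWL ontology can be minimised in this model without first discarding the axioms that use complements. We have not evaluated this experimentally.

Two variants raised by \citet{KGPS} lie outside our argument. Without nesting, our lower bounds still hold, but the canonical encodings need not be allowed. With parameters, one node of a body can stand for many different subterms, so a different count would be needed.

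\appendix
\section{Supplementary Material}\label{app}

\subsection{Solving Problems~\ref{p1} and~\ref{p2}}

Canonical encodings also give Theorems~5.1 and~5.2 of \citet{KGPS}. A set of macro definitions is \emph{reduced} if distinct macros have distinct expansions.

\begin{theorem}
For a finite language $\LL$ and reduced macro definitions $\MM$, Problem~\ref{p1} has a unique solution, and Problem~\ref{p2} has a solution that is unique up to renaming macros. Both can be constructed in time polynomial in the total size of $\LL$ and $\MM$.
\end{theorem}

\begin{proof}
Let $R$ be the set of expansions of the macros, and write $m_t$ for the macro for $t\in R$. We claim that $[t]$ is the only smallest term with expansion $t$ and that, for compound $t$, the term $\body{t}$ is the only smallest compound one. A constant is the expansion of itself alone. A compound term with expansion $t=f(t_1,\dots,t_n)$ can be written $f(u_1,\dots,u_n)$ with $u_i$ expanding to $t_i$. By induction, it is smallest exactly when $u_i=[t_i]$ for all $i$. The only further term with expansion $t$ is $m_t$, if $t\in R$, and it is smaller still. This proves the claim.

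An encoding needs a term for each $t\in\LL$. In Problem~\ref{p2}, it must also choose a compound body for each $t\in R$. By the claim, the solutions are $(\{[t]\mid t\in\LL\},\MM)$ and $\enc_R$, respectively.

To construct them without expanding macros, run the numbering of Lemma~\ref{lem:graph} on $\LL$ and on the bodies. Treat each body after the bodies of the macros it uses, and give a macro leaf the number of the root of its body. Two nodes then have the same number iff they have the same value. In each term of $\LL$, replace the topmost subterms with a value $t\in R$ by $m_t$. For Problem~\ref{p2}, do the same in each argument of each body.
\end{proof}

\end{document}
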